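# Posterior Accuracy of Variational Invertible Networks from a Single Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

An invertible neural network (INN) solves a Bayesian inverse problem by running a learned bijection backwards on an observation and a random latent vector. Shekhar, Khojasteh, Acharya, Tohme and Youcef-Toumi bounded the Wasserstein error of this sampler when it is trained with a variational $f$-divergence loss, assuming a finite moment of order $1+a$.

We give a short proof of their theorem at full strength, including the explicit dependence on the probability of the conditioning event. We build one coupling of the true and learned posteriors and bound its cost by Hölder's inequality. The argument uses no truncation, no Kantorovich–Rubinstein duality and no triangle inequality for the Wasserstein distance. The same coupling also handles conditioning on a single observation, and gives a faster rate for the usual divergences.

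## 1 Introduction

Let $X\in\mathbb R^{d_{\mathbf x}}$ be an unknown parameter and $Y\in\mathbb R^{d_{\mathbf y}}$ a measurement of it. An INN (Ardizzone et al., 2019) is a homeomorphism $T=(T_{\mathbf y},T_{\mathbf z})$ from $\mathbb R^{d_{\mathbf x}}$ to $\mathbb R^{d_{\mathbf y}}\times\mathbb R^{d_{\mathbf z}}$. It is trained so that $T_{\mathbf y}(X)$ predicts $Y$, and so that $(Y,T_{\mathbf z}(X))$ is distributed approximately as $(Y,Z)$ for a chosen latent variable $Z$. One then treats $T^{-1}(y,Z)$ as a posterior sample.

Shekhar et al. (2026, Theorem 3.1) justified this procedure for a network $\hat T_n$ obtained by empirical risk minimization (ERM). Conditionally on any event $\{Y\in A\}$ of positive probability, they bound the $1$-Wasserstein distance between the laws of $X$ and $\hat T_n^{-1}(Y,Z)$ by a multiple of
$$(r_n+u_n+\eta_n)^{\frac{a}{2(1+a)}}.$$
Here $u_n$ and $r_n$ are the sampling errors of the two losses, and $\eta_n$ is the error from restricting the critic. Their proof passes through several Wasserstein distances, using both the coupling definition and its dual. We show that one inequality between random vectors can replace this chain.

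### 1.1 Overview of our contributions

**A proof by one coupling.** Take a true posterior sample $X$ and form $V=(Y,T_{\mathbf z}(X))$. After training, $V$ has almost the law of the sampler's input. Redrawing it on an event $B$ of small probability gives a vector $U$ with exactly that law. Then $T^{-1}(U)$ is a sample from the learned posterior, and
$$\|X-T^{-1}(U)\|\le \mathrm{Lip}(T^{-1})\Big(\|T_{\mathbf y}(X)-Y\|+(\|U\|+\|V\|)\mathbf 1_B\Big).$$
Taking expectations leads to Theorem 3.1. The table shows what happens to the transport steps of the original proof.

| Step in Shekhar et al. (2026, Appendices C.1 and D.1) | In this paper |
|---|---|
| Push all couplings forward through $T^{-1}$ | Lipschitz inequality at two points |
| Triangle inequality for $W_1$, which rests on gluing or duality | Triangle inequality in Euclidean space |
| Separate transport problems for the two losses | One coupling |
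| Kantorovich–Rubinstein duality | Not needed |
| Truncate, estimate bulk and tail, optimize the radius | Hölder's inequality on $B$ |

**Further consequences.** The coupling also controls posteriors given $Y=y$ (Proposition 3.1). For relative entropy and the Jensen–Shannon, squared Hellinger and $\chi^2$ divergences, it raises the exponent to $\min\{\frac a{1+a},\frac12\}$ (Proposition 3.2). The proof of the theorem uses neither result.

### 1.2 Organization of the paper

Section 2 describes the earlier work on which we draw. Section 3 gives the setting, the theorem and its consequences. The whole proof of the theorem is in Appendix A.1, and the two propositions are proved in Appendices A.2 and A.3.

## 2 Related Works

**Guarantees for INNs:** Ardizzone et al. (2019) proved exact posterior recovery at zero loss. Hagemann and Neumayer (2021, Theorem 2) gave an error bound for a fixed network and bounded random variables. The intermediate vector $(Y,T_{\mathbf z}(X))$ and the Cauchy–Schwarz estimate of the supervised term come from their proof. Shekhar et al. (2026) extended that proof to ERM and to unbounded variables, and theirs is the only earlier proof of Theorem 3.1 that we know. We keep their standard ERM comparison and their idea of conditioning the divergence before applying Pinsker's inequality. Both steps are proved below.

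**Maximal couplings:** The keep-or-redraw construction is the classical maximal coupling; see Lindvall (1992) or Levin and Peres (2017, Proposition 4.7). It underlies the bounds on Wasserstein distance by total variation on bounded spaces (Gibbs and Su, 2002, Theorem 4) and by weighted total variation in general (Villani, 2009, Theorem 6.15). Villani's bound and Hölder's inequality already imply the truncation lemma of Shekhar et al., so we claim no new comparison of these distances. That substitution alone would leave the first three steps of the table in place. Our contribution is to perform the redrawing on the probability space that carries $X$, so that no intermediate Wasserstein distance appears.

**Conditional and Hellinger bounds:** Wasserstein errors of posteriors averaged over the observation, as in Proposition 3.1, are studied by Chemseddine, Hagemann and Wald (2023). Proposition 3.2 adapts the familiar fact that Hellinger distance controls expectations of square-integrable functions (see Stuart, 2010).

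## 3 Main Results

We first fix the training objective, and then state the guarantee under the assumptions of Shekhar et al. (2026).

### 3.1 The variational objective

Throughout, $\|\cdot\|$ is the Euclidean norm and $\|\xi\|_{L^s}=(\mathbb E\|\xi\|^s)^{1/s}$. The distance $W_1(P,Q)$ is the infimum of $\mathbb E\|\xi-\xi'\|$ over all pairs with $\xi\sim P$ and $\xi'\sim Q$.

Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. Generators that change sign are covered by Remark 3.2. If $P,Q$ have densities $p,q$ with respect to a measure $\mu$, such as $(P+Q)/2$, then
$$\mathrm{TV}(P,Q)=\int(p-q)^+d\mu=\int(q-p)^+d\mu,\qquad D_f(P\|Q)=\int q\,f(p/q)\,d\mu .$$
Where $p$ or $q$ vanishes, $qf(p/q)$ takes its usual limiting value, and it is zero where both do. This integrand is nonnegative and homogeneous of degree one in $(p,q)$. The conjugate $f^*(t)=\sup_{x>0}\{xt-f(x)\}$ satisfies $f^*(0)=0$ and $f^*(t)\ge t$.

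For a class $\mathcal T$ of INNs and a class $\mathcal G_n$ of critics, the population losses are
$$L_{\mathbf y}(T)=\mathbb E\|T_{\mathbf y}(X)-Y\|^2,\qquad L_{\mathbf z}(T)=\sup_{g\in\mathcal G_n}\Big\{\mathbb E\,g(Y,Z)-\mathbb E\,f^*\big(g(Y,T_{\mathbf z}(X))\big)\Big\}.$$
Replacing expectations by averages over $n$ independent copies of $(X,Y,Z)$ defines $\widehat L_{\mathbf y,n}$ and $\widehat L_{\mathbf z,n}$. For a fixed $\lambda>0$, the trained network is
$$\hat T_n\in\operatorname*{arg\,min}_{T\in\mathcal T}\ \widehat L_{\mathbf y,n}(T)+\lambda\widehat L_{\mathbf z,n}(T).$$
In any law or expectation involving $\hat T_n$, the training sample is held fixed.

### 3.2 Posterior accuracy

**Assumption 3.1.**

- **(INN1): Realizability and Bi-Lipschitz.** Some $T^*\in\mathcal T$ has $T^*_{\mathbf y}(X)=Y$ almost surely and $P_{Y,T^*_{\mathbf z}(X)}=P_{Y,Z}$. Every $T\in\mathcal T$ and its inverse are $J$-Lipschitz.
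- **(INN2): Uniform Convergence.** Given $\delta\in(0,1)$, there are deterministic $u_n,r_n\to0$ and an event of probability at least $1-\delta$ on which
$$\sup_{T\in\mathcal T}|\widehat L_{\mathbf y,n}(T)-L_{\mathbf y}(T)|\le u_n,\qquad \sup_{T\in\mathcal T}|\widehat L_{\mathbf z,n}(T)-L_{\mathbf z}(T)|\le r_n .$$
- **(INN3): Moment Bounds.** For some $a>0$ and $R<\infty$, and all $T\in\mathcal T$,
$$\mathbb E\|(Y,Z)\|^{1+a}\le R,\qquad \mathbb E\|(Y,T_{\mathbf z}(X))\|^{1+a}\le R .$$
- **(INN4): Variational Approximation Gap.** We have $0\in\mathcal G_n$, and there are deterministic $\eta_n\to0$ such that, for all $T\in\mathcal T$,
$$D_f(P_{Y,Z}\|P_{Y,T_{\mathbf z}(X)})\le L_{\mathbf z}(T)+\eta_n .$$

We write $P^{(A)}_\xi$ for the law of $\xi$ given $Y\in A$, and set
$$\varepsilon_n=2(u_n+\lambda r_n),\qquad \zeta_n=\varepsilon_n/\lambda+\eta_n .$$

**Theorem 3.1** (Shekhar et al., 2026). *Let Assumption 3.1 hold, and suppose that $\mathrm{TV}(P,Q)\le c_f\sqrt{D_f(P\|Q)}$ for all probability measures $P,Q$. On the event in* (INN2), *every measurable $A$ with $\alpha=P_Y(A)>0$ satisfies*
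$$W_1\Big(P^{(A)}_X,P^{(A)}_{\hat T_n^{-1}(Y,Z)}\Big)\le J\left[\sqrt{\frac{\varepsilon_n}{\alpha}}+2\Big(\frac R\alpha\Big)^{\frac1{1+a}}\Big(\frac{c_f^2\,\zeta_n}{\alpha}\Big)^{\frac a{2(1+a)}}\right].\tag{1}$$
*In particular, the left side is $O\big((r_n+u_n+\eta_n)^{\frac a{2(1+a)}}\big)$.*

The proof is given in Appendix A.1. The first term in (1) pays for replacing $T_{\mathbf y}(X)$ by $Y$, and the second pays for redrawing.

**Remark 3.1.** The explicit bound of Shekhar et al. (2026, Appendix C.1) has the same first term as (1), and the same powers of $\alpha$ and $\zeta_n$ in the second. Its coefficient is
$$K_a=2^{\frac{4+a}{2+2a}}\big(a^{\frac1{1+a}}+a^{-\frac a{1+a}}\big)c_f^{\frac a{1+a}}.$$
Two details matter for the comparison. Their final display omits the factor $R^{1/(1+a)}$ that appears earlier in their proof, and they apply Pinsker's inequality as $\mathrm{TV}\le c_f\sqrt{D_f/2}$. In that normalization our coefficient is $2^{\frac{2+a}{2+2a}}c_f^{\frac a{1+a}}$, which is smaller than $K_a$.

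**Remark 3.2.** Suppose that $f$ takes negative values, as $t\log t$ does. Subtracting a supporting line at $1$ makes it nonnegative and leaves $D_f$ unchanged. The only step of the proof affected is therefore the bound $L_{\mathbf z}\ge0$. In its place, (INN4) gives $L_{\mathbf z}\ge-\eta_n$. Thus (1) holds with $\varepsilon_n+\lambda\eta_n$ in place of $\varepsilon_n$ under the square root, and the rate is the same.

### 3.3 Further consequences of the coupling

The bound (1) degenerates as $P_Y(A)\to0$. Our first consequence controls the posteriors at individual observations, on average.

**Proposition 3.1.** *Let $w(y)=W_1\big(P_{X\mid Y=y},P_{\hat T_n^{-1}(Y,Z)\mid Y=y}\big)$ and $s=\frac{2(1+a)}{2+a}$. Under the hypotheses of Theorem 3.1, and on the same event,*
$$\|w(Y)\|_{L^s}\le J\Big[\sqrt{\varepsilon_n}+2R^{\frac1{1+a}}(c_f^2\,\zeta_n)^{\frac a{2(1+a)}}\Big].$$

The second concerns divergences that dominate the Le Cam divergence $\mathrm{LC}(P,Q)=\frac12\int\frac{(p-q)^2}{p+q}\,d\mu$.

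**Proposition 3.2.** *Let Assumption 3.1 hold with $a\le1$, and suppose that $\mathrm{LC}\le D_f$. On the event in* (INN2), *every measurable $A$ with $\alpha=P_Y(A)>0$ satisfies*
$$W_1\Big(P^{(A)}_X,P^{(A)}_{\hat T_n^{-1}(Y,Z)}\Big)\le J\left[\sqrt{\frac{\varepsilon_n}\alpha}+\frac2\alpha\,R^{\frac1{1+a}}\zeta_n^{\frac a{1+a}}\right].$$
*The condition $\mathrm{LC}\le D_f$ holds for relative entropy and for the Jensen–Shannon, squared Hellinger and $\chi^2$ divergences.*

If (INN3) holds for some $a>1$, it also holds for $a=1$ with $R^{2/(1+a)}$ in place of $R$. For these four divergences, second moments therefore give the rate $\sqrt{r_n+u_n+\eta_n}$, which (1) approaches only as $a\to\infty$.

## 4 Conclusion

The posterior guarantee for variational INNs follows from the definition of $W_1$ and one explicit coupling. The divergence bounds how often the network's encoding must be redrawn, and the moment assumption bounds the cost of redrawing it. Verifying Assumption 3.1 for a given architecture is a separate question, addressed by Shekhar et al. (2026), which we have not revisited.

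## A Deferred Proofs from Section 3

Fix a training sample in the event of (INN2), and write $T=\hat T_n$ and $V=(Y,T_{\mathbf z}(X))$.

### A.1 Proof of Theorem 3.1

**The losses.** Let $L=L_{\mathbf y}+\lambda L_{\mathbf z}$, and let $\widehat L$ be its empirical version. Realizability and $f^*(t)\ge t$ give $L(T^*)\le0$, so
$$L(T)\le\widehat L(T)+\tfrac12\varepsilon_n\le\widehat L(T^*)+\tfrac12\varepsilon_n\le L(T^*)+\varepsilon_n\le\varepsilon_n .$$
Both losses are nonnegative, the second because $0\in\mathcal G_n$. With (INN4), this yields
$$L_{\mathbf y}(T)\le\varepsilon_n,\qquad D_f(P_{Y,Z}\|P_V)\le\zeta_n .\tag{2}$$

**The coupling.** Let $P=P^{(A)}_{Y,Z}$ and $Q=P^{(A)}_V$ have densities $p$ and $q$, and put $\Delta=\mathrm{TV}(P,Q)$. Draw $(X,Y)$ conditionally on $Y\in A$, so that $V\sim Q$. With probability $\min\{1,p(V)/q(V)\}$, set $U=V$. Otherwise draw $U$ afresh from the density $(p-q)^+/\Delta$, and call this event $B$.

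The event $B$ has probability $\int(q-p)^+d\mu=\Delta$, so no redrawing occurs if $\Delta=0$. The density of $U$ is $\min\{p,q\}+(p-q)^+=p$. Hence $X$ and $T^{-1}(U)$ have the two laws compared in (1). Since $U=V$ outside $B$,
$$\frac1J\|X-T^{-1}(U)\|\le\|T(X)-U\|\le\|T_{\mathbf y}(X)-Y\|+(\|U\|+\|V\|)\mathbf 1_B .\tag{3}$$
Take expectations in this coupling and apply Hölder's inequality to each term:
$$\frac1J\,W_1\Big(P^{(A)}_X,P^{(A)}_{T^{-1}(Y,Z)}\Big)\le\|T_{\mathbf y}(X)-Y\|_{L^2}+\big(\|U\|_{L^{1+a}}+\|V\|_{L^{1+a}}\big)\Delta^{\frac a{1+a}} .\tag{4}$$

**The conditioning.** Conditioning on $Y\in A$ increases the mean of a nonnegative variable by a factor of at most $1/\alpha$. The same holds for the divergence in (2): both densities are multiplied by $\mathbf 1_A(y)/\alpha$, and by homogeneity so is its nonnegative integrand. Therefore (2) and (INN3) give
$$\|T_{\mathbf y}(X)-Y\|_{L^2}^2\le\frac{\varepsilon_n}\alpha,\qquad \|U\|_{L^{1+a}}^{1+a},\ \|V\|_{L^{1+a}}^{1+a}\le\frac R\alpha,\qquad D_f(P\|Q)\le\frac{\zeta_n}\alpha .\tag{5}$$
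Substituting (5) and $\Delta^2\le c_f^2D_f(P\|Q)$ into (4) proves (1). The stated rate follows because $r_n+u_n+\eta_n\to0$ and $\frac a{2(1+a)}<\frac12$. ∎

### A.2 Proof of Proposition 3.1

Run the same coupling with the regular conditional laws given $Y=y$. Let $\ell(y)$, $m_1(y)$ and $m_2(y)$ be the conditional means of $\|T_{\mathbf y}(X)-Y\|^2$, $\|(Y,Z)\|^{1+a}$ and $\|V\|^{1+a}$. Let $h(y)$ be the $f$-divergence between the conditional laws of $(Y,Z)$ and $V$. For $P_Y$-almost every $y$, inequality (4) gives
$$\frac{w(y)}J\le\ell(y)^{1/2}+\sum_{i=1}^2m_i(y)^{\frac1{1+a}}\big(c_f^2h(y)\big)^{\frac a{2(1+a)}} .\tag{6}$$
We have $\mathbb E\,\ell(Y)\le\varepsilon_n$ and $\mathbb E\,m_i(Y)\le R$.

The laws $P_{Y,Z}$ and $P_V$ share the marginal $P_Y$, so their average disintegrates as $\mu(dy,dz)=P_Y(dy)\mu_y(dz)$. Their $\mu$-densities, restricted to the fibre over $y$, are the conditional densities with respect to $\mu_y$. Tonelli's theorem thus gives $\mathbb E\,h(Y)=D_f(P_{Y,Z}\|P_V)\le\zeta_n$.

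Now take $L^s(P_Y)$ norms in (6). For the first term use $1<s<2$. For the other two use Hölder's inequality with $\frac1s=\frac1{1+a}+\frac a{2(1+a)}$. ∎

### A.3 Proof of Proposition 3.2

Use the coupling of Appendix A.1. Restricted to $B$, the laws of $U$ and $V$ have densities $(p-q)^+$ and $(q-p)^+$. Put $M=(P+Q)/2$ and $\rho=|p-q|/(p+q)\in[0,1]$, so that $\int\rho^2\,dM=\mathrm{LC}(P,Q)$. By Hölder's inequality and (5),
$$\mathbb E\big[(\|U\|+\|V\|)\mathbf 1_B\big]=2\int\|v\|\,\rho(v)\,dM(v)\le2\Big(\frac R\alpha\Big)^{\frac1{1+a}}\Big(\int\rho^{\frac{1+a}a}\,dM\Big)^{\frac a{1+a}} .$$
Since $\frac{1+a}a\ge2$, the last integral is at most $\mathrm{LC}(P,Q)\le D_f(P\|Q)\le\zeta_n/\alpha$. Taking expectations in (3) proves the bound.

It remains to check the four examples. From $(\sqrt p+\sqrt q)^2\le2(p+q)$ we get $\mathrm{LC}\le H^2$, where $H^2=\int(\sqrt p-\sqrt q)^2d\mu$. The inequalities $H^2\le D_{KL}\le\chi^2$ are standard (Gibbs and Su, 2002). For the Jensen–Shannon generator $f(t)=t\log\frac{2t}{1+t}+\log\frac2{1+t}$,
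$$D_f(P\|Q)=\int\big[(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)\big]\,dM .$$
The integrand equals $\sum_{k\ge1}\frac{\rho^{2k}}{k(2k-1)}\ge\rho^2$, so again $D_f\ge\mathrm{LC}$. ∎
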